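# The optimal Bregman divergence for large-dimensional logistic regression and classification

Claude

*Autonomous unpublished manuscript*

## Summary

Bregman divergences supply many loss functions for binary regression, and classical asymptotic theory favours the deviance. We find the best worst-case rate attainable by a smooth divergence when the logistic model is correct but the design and the sizes of the coefficients are unrestricted. Suppose that at most $s$ of $p$ coefficients are nonzero, where $s\ge5$, that the sample size satisfies $n\ge16s\log(ep/s)$, and that the empirical divergence is minimized globally over $s$-sparse vectors. We measure performance by the worst-case in-sample squared error and by the square of the worst-case excess misclassification risk. Both have exact order $\{s\log(ep/s)+sK(n/s)\}/n$, where $K=\log$ for the deviance, $K=\log\log$ for the quadratic loss, and $K$ is the iterated logarithm $\log^*$ for an arctangent divergence. Least squares therefore improves on maximum likelihood in the logistic model itself. We construct a divergence with $K=\log^{**}$, the next function in the inverse Ackermann hierarchy. No divergence whose generating function is Hölder continuous, with a continuous negative second derivative, does better. In particular, when $s=p$ no such divergence gives a minimax classifier.

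*Some key words*: Generalized Bartlett identity; Inverse Ackermann hierarchy; Loss function; Minimax rate; Optimal Bayes rule; Subset selection.

## 1. Introduction

A regularized estimator is specified by a loss function and a restriction on the parameters. For binary responses, the deviance, quadratic, exponential and misclassification losses all belong to the class of Bregman divergences. Zhang et al. (2010) developed a large-dimensional theory for this class. They asked whether some generating function is optimal, and how much the loss affects classification. With bounded linear predictors and a well-conditioned design, they found that the asymptotic covariance is minimized under a generalized Bartlett identity, which selects the deviance for binary data. They also showed that the classifiers induced by smooth divergences are consistent.

Existing bounds do not settle these questions for general designs. Comparison inequalities convert excess loss into excess misclassification risk (Bartlett et al., 2006; Bao & Takatsu, 2025), but do not say how large the excess loss of an estimator is. Abramovich & Grinshtein (2019) obtained the minimax classification rate $\{s\log(ep/s)/n\}^{1/2}$ by penalized likelihood when the class probabilities are bounded away from 0 and 1. Chardon et al. (2024) allowed large coefficients under regular designs. Design-free bounds based on the Vapnik–Chervonenkis dimension, such as those of Baraud & Chen (2024), have order $p\log(n/p)/n$. Chardon et al. (2026) proved that the worst-case loglikelihood ratio has order $p\log(en/p)$ for $p\ge3$. It remains to determine whether the logarithm affects classification, and how much of it another loss can remove.

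In this paper we answer both questions for the logistic model. The deviance pays the whole logarithm, and no smooth divergence that is convex in the linear predictor avoids it. The quadratic loss reduces it to exactly $\log\log(n/s)$. Other bounded losses reduce it further, down to a limit of exactly $\log^{**}(n/s)$, which an explicit divergence attains. Bounded losses have long been recommended for contaminated logistic data (Bianco & Yohai, 1996), whereas the advantage found here arises with no contamination.

The upper bounds rest on a localization argument that needs no condition on the design. The lower bounds use nested groups of increasingly rare events. Technical conditions and all proofs are in the Appendix.

## 2. The minimum Bregman divergence estimator

### 2·1. *Bregman divergence*

Let $q$ be continuous on $[0,1]$, with a continuous negative second derivative on $(0,1)$. It generates the divergence
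$$
Q(y,\mu)=q(\mu)-q(y)+(y-\mu)q'(\mu).
$$
We call $Q$ smooth if $q$ is also Hölder continuous on $[0,1]$. Write $\sigma(\theta)=1/(1+e^{-\theta})$. Then
$$
\frac{\partial}{\partial\theta}Q\{y,\sigma(\theta)\}=\{\sigma(\theta)-y\}\kappa(\theta),\qquad
\kappa(\theta)=-q''\{\sigma(\theta)\}\,\sigma(\theta)\{1-\sigma(\theta)\}. \tag{1}
$$
The function $\kappa$ determines $Q$. The generalized Bartlett identity requires $\kappa$ to be constant, and the deviance has $\kappa=1$. The quadratic loss has $\kappa=2\sigma(1-\sigma)$. A loss is bounded exactly when $\kappa$ is integrable.

### 2·2. *The model and the worst-case risks*

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, with
$$
m(x)=\mathrm{pr}(Y=1\mid X=x)=\sigma(x^{\mathrm T}\beta_0),\qquad \|\beta_0\|_0\le s, \tag{2}
$$
where $\|\cdot\|_0$ counts nonzero coordinates. An intercept may be one of the coordinates, but is not required. Throughout,
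$$
d=s\log(ep/s),\qquad 5\le s\le p,\qquad n\ge16d .
$$
This covers both unconstrained estimation, $s=p$, and $p\gg n$. Since a minimum need not be attained, we let $\hat\beta$ be any measurable $s$-sparse vector satisfying
$$
\sum_{i=1}^nQ\{Y_i,\sigma(X_i^{\mathrm T}\hat\beta)\}\le1+\inf_{\|\beta\|_0\le s}\sum_{i=1}^nQ\{Y_i,\sigma(X_i^{\mathrm T}\beta)\}. \tag{3}
$$

Put $\hat m(x)=\sigma(x^{\mathrm T}\hat\beta)$ and $\hat\phi(x)=I\{\hat m(x)>1/2\}$. Let $R(\phi)$ be the misclassification probability of a rule $\phi$ on a new observation, and let $\phi_{\mathrm B}=I(m>1/2)$ be the Bayes rule. We study
$$
\mathcal E=\sup E\Big[\frac1n\sum_{i=1}^n\{\hat m(X_i)-m(X_i)\}^2\Big],\qquad
\mathcal R=\sup\big[E\{R(\hat\phi)\}-R(\phi_{\mathrm B})\big].
$$
The suprema are over all distributions of $X$ and all $\beta_0$ in (2). Positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on $q$. They do not depend on $n$, $p$, $s$ or the choice of $\hat\beta$ in (3).

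The following benchmark is essentially known; see Abramovich & Grinshtein (2019).

**Proposition 1** (Minimax classification rate). *Under* (2), *every estimator of $m$ has $\min(\mathcal E,\mathcal R^2)\ge cd/n$. Every $s$-sparse estimator of $\beta_0$ has $\mathcal R\le2\mathcal E^{1/2}+C(d/n)^{1/2}$. Minimizing the number of training errors over $s$-sparse vectors gives $\mathcal R^2\le Cd/n$.*

We say that a divergence has factor $K$ if its estimator (3) satisfies
$$
\mathcal E\asymp\mathcal R^2\asymp\frac{s\log(ep/s)+sK(n/s)}{n}. \tag{4}
$$

## 3. The optimal choice of the generating function

### 3·1. *The best attainable rate*

Let $\log^*x$ be the number of applications of $\log$ needed to bring $x$ to a value at most 1. Let $\log^{**}x$ be the number of applications of $\log^*$ needed to do the same. Set $a_0(\theta)=\theta$ and $a_{k+1}(\theta)=\operatorname{arsinh}a_k(\theta)$, and define $q_\star$ by
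$$
q_\star'\{\sigma(\theta)\}=-\sum_{k=0}^\infty2^{-k}\arctan a_k(\theta). \tag{5}
$$

**Theorem 1** (Optimal divergence). *Consider the model and estimator of* § 2·2.

(i) *Every divergence satisfying Condition* A *in the Appendix, and in particular every smooth divergence, has*
$$
\min(\mathcal E,\mathcal R^2)\ge c\,\{d+s\log^{**}(n/s)\}/n .
$$

(ii) *The divergence generated by $q_\star$ is smooth and has factor $\log^{**}$.*

The constant in (i) depends only on the constant in Condition A, so the bound also covers losses that vary with $n$, $p$ and $s$ subject to that condition. When $s=p$ and $n/p\to\infty$, Theorem 1 and Proposition 1 show that no smooth divergence classifies at the minimax rate. The misclassification loss does attain that rate, but its generating function has a corner, and it does not identify the class probabilities.

*Remark* 1. Worst-case optimality is compatible with classical efficiency. Let $\kappa_\star$ correspond to $q_\star$, fix $B>0$, and take $\kappa(\theta)=\kappa_\star\{\max(|\theta|-B,0)\}$. This function is comparable with $\kappa_\star$ and inherits Condition D from it. By Theorem 1(i) and Theorem 3 below, it has factor $\log^{**}$. It also satisfies the generalized Bartlett identity whenever $|X^{\mathrm T}\beta_0|\le B$, so that its sandwich covariance matrix is then that of the likelihood.

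### 3·2. *Exact rates for simpler losses*

**Theorem 2** (Exact factors). *Consider the model and estimator of* § 2·2.

(i) *The deviance has factor $\log$. The lower bounds in* (4) *with $K=\log$ hold for every smooth divergence for which $Q\{1,\sigma(\theta)\}$ is convex in $\theta$.*

(ii) *If $\kappa\propto\{\sigma(1-\sigma)\}^a$ with $0<a\le1$, the factor is $\log\log$. This includes the quadratic loss.*

(iii) *If $\kappa(\theta)=(1+\theta^2)^{-b}$ with $b>1/2$, the factor is $\log^*$. This includes the arctangent divergence, for which $q'\{\sigma(\theta)\}=-\arctan\theta$.*

The losses in (ii) belong to the beta family of Buja et al. (2005). Zhang et al. (2010) used convexity in $\theta$ to ensure uniqueness of the estimator. Part (i) shows that the deviance is rate optimal under that requirement, and that any improvement must give it up.

Formula (4) also says when the loss is immaterial. A divergence with factor $K$ is minimax for classification exactly when $K(n/s)=O\{\log(ep/s)\}$. For the deviance, $p/s$ must grow at least like a power of $n/s$. For the quadratic loss, a power of $\log(n/s)$ is enough.

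## 4. General bounds

### 4·1. *Upper bounds for bounded losses*

Condition B describes bounded symmetric losses for which $\kappa$ decreases in $|\theta|$, no faster than $e^{-|\theta|}$. Condition C limits the decrease to a polynomial rate. Condition D further requires $\kappa$ to retain appreciable mass at extreme values of $\theta$.

**Theorem 3** (Upper bounds). *For the model and estimator of* § 2·2,
$$
\max(\mathcal E,\mathcal R^2)\le C\{d+sK(n/s)\}/n,
$$
*with $K=\log\log$ under Condition* B *in the Appendix, $K=\log^*$ under Condition* C, *and $K=\log^{**}$ under Condition* D. *The bound on the in-sample error also holds for every fixed design.*

The proof shows that moderate changes in the linear predictors contribute only $O(d)$ to overfitting, whatever the design. The remaining term comes from assigning much larger probabilities to a few observed rare events.

### 4·2. *Lower bounds from nested rare events*

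Write $\bar n=n/\lfloor s/5\rfloor$, so that $\bar n\asymp n/s$.

**Theorem 4** (Lower bounds). *Consider the model and estimator of* § 2·2, *and assume Condition* A. *There are constants $c$ and $N_*$, depending only on the constant in that condition, such that $\min(\mathcal E,\mathcal R^2)\ge cg/\bar n$ in each of the following cases.*

(a) $g=\int_0^{(\log\bar n)/100}\kappa(-t)\,dt$.

(b) *$g=J$, and there are powers of two $N_*\le N_0<\cdots<N_J\le\bar n^{1/4}$ such that*
$$
N_j\ge N_{j-1}^4,\qquad N_{j-1}^3\int_{(\log N_j)/20}^{N_j^3}\kappa(-t)\,dt\le1\qquad(j=1,\ldots,J). \tag{6}
$$

The starting point is that a quadratic polynomial can isolate one success among many failures. Chardon et al. (2026) used polynomial designs with rare events to bound the likelihood ratio from below. We add two ingredients. First, auxiliary design points force any such overfitting to reverse the classification of a set of substantial probability. Second, a single quadratic can isolate one success in each of $J$ groups, of sizes $N_1,\ldots,N_J$, if these successes are nearly aligned.

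Alignment requires group $j$ to contain many successes. All but one of them are then fitted very badly, and (6) says that the loss barely notices this. If $\kappa$ has large mass, case (a) applies. Otherwise there are long intervals on which it has little mass, and case (b) applies. This dichotomy gives Theorem 1(i).

*Remark* 2. The lower bounds persist for an exact minimizer of the divergence plus a fixed nonnegative penalty that tends to zero at the origin. The designs in Theorem 4 have finite support, so only finitely many samples are possible. After $X$ is multiplied by a large constant, each sample admits a vector within $1/2$ of the infimum in (3) whose penalty, on the same scale, is below $1/2$. The penalized fit then satisfies (3).

## 5. Discussion

The results concern worst cases, attained at designs with very large linear predictors, and the constants have not been optimized. They are statements about global minimizers, and we give no efficient algorithm for the nonconvex criteria. The ordering of the losses is proved for squared error and misclassification risk. Criteria that emphasize small probabilities can favour the deviance; see Foster & Krishnamurthy (2021).

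## Appendix

We first list the conditions on the loss.

*Condition* A. For some $c_0\in(0,1)$, we have $c_0\le\kappa\le1/c_0$ on $[-2,2]$, and $Q(0,\mu)+Q(1,1-\mu)\le\mu^{c_0}/c_0$ for $0<\mu\le1/2$.

*Condition* B. The function $\kappa$ is even, continuously differentiable, integrable and nonincreasing on $[0,\infty)$. Moreover, $|\kappa'|\le C\kappa$ and $\kappa(\theta)\ge ce^{-|\theta|}$.

*Condition* C. Condition B holds and $|\kappa'(\theta)|\le C\kappa(\theta)/(1+|\theta|)$.

*Condition* D. Condition C holds, $\int_0^\infty\kappa(t)\log^*t\,dt<\infty$, and $\gamma(t)\ge\exp(-C\log^*t)$ for large $t$, where
$$
\gamma(t)=\int_0^{b(t)}\kappa(t+z)\,dz,\qquad b(t)=\exp(t^{1/2}/2).
$$

Every smooth divergence satisfies Condition A, since $Q(0,\mu)\le q(\mu)-q(0)+\mu|q'(1/2)|$ for $\mu\le1/2$, and similarly at 1. Condition B implies smoothness, because $q'$ is then bounded.

*Proof of Proposition* 1. Let $h=1+\lfloor\log_2(p/s)\rfloor$, so that $cd\le sh\le2d$. Let $X$ be uniform on $s$ groups of $h$ points. Give each group $2^{h-1}$ predictors that vanish outside it and display all sign patterns on it, up to a common sign. Every assignment of linear predictors $\pm\delta$ to the $sh$ points then satisfies (2).

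Take $\delta^2=sh/n$ and independent uniform signs. The sign at a point observed $k$ times is misjudged with probability at least $\exp(-k\delta^2/2)/4$, by the two-point Kullback–Leibler bound (Tsybakov, 2009, Ch. 2). Here $k$ has mean $\delta^{-2}\ge8$, and lies within a factor two of its mean with probability at least $1/2$. Hence $\mathcal R\ge c\delta$ and $\mathcal E\ge c\delta^2$.

By Sauer's lemma, $s$-sparse halfspaces have Vapnik–Chervonenkis dimension at most $Cd$. The expected uniform deviation of empirical means is therefore at most $C(d/n)^{1/2}$ for both $I\{\phi(X)\ne Y\}$ and $|2m-1|I(\phi\ne\phi_{\mathrm B})$ (van der Vaart & Wellner, 1996, §§ 2.6 and 2.14). The first of these bounds gives the last assertion. The second gives the middle assertion, because $|2m-1|I(\hat\phi\ne\phi_{\mathrm B})$ has population mean $R(\hat\phi)-R(\phi_{\mathrm B})$ and is at most $2|\hat m-m|$. □

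The proof of Theorem 3 needs three lemmas. In them the $Y_i$ are independent Bernoulli variables with means $\mu_i$, and $\epsilon_i=Y_i-\mu_i$. The set $\mathcal V\subset\mathbb R^n$ is a union of at most $e^d$ subspaces, each of dimension at most $2s$. This property survives deletion and rescaling of coordinates. Put $\psi(x)=x^2/(1+x^2)$.

For one such subspace $V$ and fixed thresholds $z_i$, the sets $\{i:u_i>z_i\}$, $u\in V$, have Vapnik–Chervonenkis dimension at most $2s$. The number of their traces on $N$ indices is thus at most
$$
\sum_{j\le2s}\binom Nj\le x^{-2s}(1+x)^N\qquad(0<x\le1). \tag{A1}
$$

For $S\subset\{1,\ldots,n\}$, define
$$
\ell_i=\min\Big[1,\ \sup\Big\{u_i^2:u\in V,\ \sum_{j\in S}u_j^2\le1\Big\}\Big],\qquad U=\{i:\ell_i=1\}.
$$
Let $V_S$ be the restriction of $V$ to $S$. For $i\notin U$, the coordinate $u_i$ is a linear function of $u_S\in V_S$, and this function has squared norm $\ell_i$.

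Fix $\pi_i\in[0,1/2]$ and $0<\nu\le1$, and put $\Omega(u)=\sum_i\pi_i\psi(u_i)$. With each $u\in\mathcal V$ associate a random triple $(V,S,v)$ as follows. The space $V$ is a fixed member of the union that contains $u$. The set $S$ includes each $i$ independently with probability $\pi_iI(|u_i|\le1)$. The vector $v_S$ is $u_S$ plus $\nu$ times a standard normal vector in $V_S$, and is extended linearly to all $i\notin U$. Thus, given $S$, we have $v_i\sim N(u_i,\nu^2\ell_i)$ for $i\notin U$. Write $E_u$ for expectation over this triple with the responses held fixed. The law of $(V,S)$ does not involve $\nu$.

Part (i) of the next lemma adapts the leave-one-out argument of Cohen et al. (2015). Part (ii) is a change of measure in the manner of Catoni (2007).

**Lemma A1.** (i) *For all $u\in\mathcal V$, $E_u\sum_i\pi_i\ell_i\le4s+2\Omega(u)$.*

(ii) *Let $F$ be a bounded function of the responses and $(V,S,v)$, with $E(e^F)\le1$ for each fixed $(V,S,v)$. There is a random variable $\zeta$ with $E(\zeta)\le0$ such that*
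$$
E_uF\le d+2s\log(1/\nu)+4\Omega(u)+\zeta\qquad\text{for all }u\in\mathcal V .
$$

*Proof.* (i) Indices with $|u_i|>1$ contribute at most $2\Omega(u)$. Let $h_i(S)$ be the supremum defining $\ell_i$, before truncation. With $h=h_i(S\setminus\{i\})$, we have $h_i(S\cup\{i\})=h/(1+h)\ge\ell_i/2$, where the ratio is 1 if $h=\infty$. For $|u_i|\le1$, independence therefore gives
$$
\pi_iE_u\ell_i\le2E_u\{I(i\in S)h_i(S)\}.
$$
Finally, $\sum_{i\in S}h_i(S)=\dim V_S\le2s$.

(ii) Under a reference law $\Pi$, choose $V$ uniformly, include each $i$ in $S$ independently with probability $\pi_i$, and let $v_S$ be standard normal in $V_S$. The Kullback–Leibler divergence from $\Pi$ of the law associated with $u$ is at most
$$
d-\sum_{|u_i|>1}\log(1-\pi_i)+\frac12\sum_{|u_i|\le1}\pi_iu_i^2+2s\log(1/\nu)\le d+4\Omega(u)+2s\log(1/\nu).
$$
The variational inequality for this divergence gives the claim with $\zeta=\log\int e^Fd\Pi$. Jensen's inequality gives $E(\zeta)\le0$. □

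**Lemma A2.** *Let $H_i(0)=0$, and suppose that $|H_i'|$, $|H_i''|$ and $\int|H_i'|$ are at most $B$. Let $0\le w_i\le B$ and $b_i>0$. For every $c>0$,*
$$
E\sup_{u\in\mathcal V}\sum_iw_i\{\epsilon_iH_i(u_i/b_i)-c\mu_i\psi(u_i/b_i)\}\le C(B,c)\,d .
$$

*Proof.* By rescaling, and by writing $w_i=\int_0^BI(w_i>y)\,dy$, we may take $w_i=b_i=B=1$. Let $0<\lambda\le1/2$ and $\pi_i=\lambda^2\mu_i$. Constants $C$ in this proof are absolute.

First consider $T=\sup_{u\in V}\sum_{i\in U}\epsilon_iH_i(u_i)$. Write $H_i=H_i^+-H_i^-$, where both terms are continuous, nondecreasing and bounded by 1 in absolute value. Then
$$
H_i(x)=\int_{-1}^1[I\{H_i^+(x)>y\}-I\{H_i^-(x)>y\}]\,dy .
$$
Hence $T$ is at most four times an average of variables of the form $\sup_{u\in V}|\sum_{i\in U}\epsilon_iI(u_i>z_i)|$. Symmetrize with independent copies $Y_i'$, and let $N$ count the $i\in U$ with $Y_i\ne Y_i'$. Each of these events has probability at most $2\mu_i$. Jensen's inequality and (A1), with $x=\lambda^2$, give
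$$
E(e^{\lambda T})\le2\lambda^{-4s}E\big[\{(1+\lambda^2)e^{8\lambda^2}\}^N\big]\le2\lambda^{-4s}\exp\Big(C\sum_i\pi_i\ell_i\Big). \tag{A2}
$$

For $i\notin U$, take $\nu^2=\lambda$ and put $W_i=\epsilon_iH_i(v_i)+\lambda|\epsilon_i|\ell_i$. Taylor's expansion gives
$$
E_u(W_i\mid S)\ge\epsilon_iH_i(u_i),\qquad E_u\{\psi(v_i)\mid S\}\le\psi(u_i)+\ell_i .
$$
Since $|\lambda W_i|\le1$ and $H_i^2\le2\psi$, for fixed $(V,S,v)$ we have
$$
\log E(e^{\lambda W_i})\le\lambda E(W_i)+\lambda^2E(W_i^2)\le C\pi_i\{\psi(v_i)+\ell_i\}. \tag{A3}
$$

Apply Lemma A1(ii) to $\lambda T$ and to $\lambda\sum_{i\notin U}W_i$, after subtracting the bounds on their log moment generating functions given by (A2) and (A3). Together with Lemma A1(i), this yields, for all $u$,
$$
\lambda\sum_i\epsilon_iH_i(u_i)\le C\lambda^2\sum_i\mu_i\psi(u_i)+Cd\log(1/\lambda)+\zeta_1+\zeta_2 .
$$
Choose $\lambda=\min(1/2,c/C)$ and take expectations. □

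The next lemma treats at once rare events whose probabilities have very different orders.

**Lemma A3.** *Let $0<\tau\le1$, $A\ge1$ and $r\ge4$. Suppose that $\mu_i=\tau e^{-r_i}$ with $r_i\ge r$. For fixed $z_i$, put*
$$
G_i=Y_iI(u_i>z_i)-\tau I(u_i>z_i-1).
$$
*Then*
$$
E\sup_{u\in\mathcal V}\sum_i\big[G_i-e^{-Ar}\mu_i\psi\{u_i\exp(-r_i^{1/2})\}\big]\le C(A)\,(s+d/r).
$$

*Proof.* Put $b_i=\exp(r_i^{1/2})$, $\eta=e^{-Ar}/15$ and $\pi_i=\eta\mu_i$. Apply Lemma A1 to the vectors $(u_i/b_i)$, and then return $v$ to the original scale. Thus $\Omega=\sum_i\pi_i\psi(u_i/b_i)$, and $v_i\sim N(u_i,\nu^2b_i^2\ell_i)$ for $i\notin U$.

*Part* 1. We have $\sum_{i\in U}G_i\le T$, where $T=\sup_{u\in V}\sum_{i\in U}(Y_i-\tau)I(u_i>z_i)$. We bound $T$ using a large auxiliary sample, as in Devroye (1982). Let $k=\lceil e^r\rceil$, and let $N_i$ be the sum of $Y_i$ and $k-1$ independent copies of it. Then
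$$
E(2Y_i-k^{-1/2}N_i\mid Y_1,\ldots,Y_n)\ge Y_i-k^{1/2}\mu_i\ge Y_i-\tau .
$$
Given all the $N_i$, the $Y_i$ are independent Bernoulli variables with means $N_i/k$, and
$$
E\big[\exp\{r(2Y_i-k^{-1/2}N_i)/4\}\mid N_i\big]\le\exp\{N_i(e^{r/2}/k-rk^{-1/2}/4)\}\le1 .
$$
Only indices with $N_i>0$ contribute, and $\mathrm{pr}(N_i>0)\le k\mu_i$. Jensen's inequality and (A1), with $x=\eta/k$, give
$$
E(e^{rT/4})\le(k/\eta)^{2s}\exp\Big(\sum_i\pi_i\ell_i\Big).
$$
By Lemma A1,
$$
E_u\sum_{i\in U}G_i\le C(A)(s+d/r)+6\Omega+4\zeta_0/r . \tag{A4}
$$

*Part* 2. For $L=r,2r,4r,\ldots$, let $I_L=\{i\notin U:L\le r_i<2L\}$. Choose $A'\ge1$, depending only on $A$, such that $e^{-A'L}\le\eta e^{-2L}/L$ for all $L\ge r$. Take $\nu^2=\exp\{-2(2L)^{1/2}\}/(8A'L)$. For $i\in I_L$, the conditional variance of $v_i$ is at most $\ell_i/(8A'L)$. Since $\tau\le e^{2L}\mu_i$,
$$
\tau\,\mathrm{pr}_u(v_i-u_i>1/2\mid S)\le\tau e^{-A'L/\ell_i}\le\tau\ell_ie^{-A'L}\le\pi_i\ell_i/L .
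$$
Also, $v_i>z_i-1/2$ has conditional probability at least $1/2$ when $u_i>z_i$. Consequently,
$$
G_i\le E_u\{(2Y_i-\tau)I(v_i>z_i-1/2)\mid S\}+\pi_i\ell_i/L .
$$
The function $F=(L/4)\sum_{i\in I_L}(2Y_i-\tau)I(v_i>z_i-1/2)$ satisfies $E(e^F)\le1$, because $\mu_ie^{L/2}\le L\tau/4$. As $\log(1/\nu)\le C(A)L^{1/2}$, Lemma A1 gives
$$
E_u\sum_{i\in I_L}G_i\le C(A)(sL^{-1/2}+d/L)+18\Omega/L+4\zeta_L/L .
$$
Sum over the finitely many relevant $L$, using $\sum1/L\le2/r\le1/2$, and add (A4). The total coefficient of $\Omega$ is at most 15, and $15\Omega$ is the term subtracted in the statement. □

*Proof of Theorem* 3. By Proposition 1 it suffices to bound the in-sample error for a fixed design. Since $\kappa$ is even, we may replace $(X_i,Y_i)$ by $(-X_i,1-Y_i)$ where necessary, so that $t_i=-X_i^{\mathrm T}\beta_0\ge0$. Then $\mu_i=\sigma(-t_i)\in[e^{-t_i}/2,e^{-t_i}]$. As $\beta$ ranges over $s$-sparse vectors, the vectors with coordinates $u_i=X_i^{\mathrm T}(\beta-\beta_0)$ lie in a set $\mathcal V$ of the type above.

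Write $\sigma_i(z)=\sigma(z-t_i)$, $\kappa_i(z)=\kappa(z-t_i)$ and $k_i=\kappa(t_i)$. By (1), the reduction in the $i$th loss relative to $\beta_0$ is
$$
\Delta_i=\int_0^{u_i}\{Y_i-\sigma_i(z)\}\kappa_i(z)\,dz .
$$
Define
$$
\Phi_i=\mu_ik_i\psi(u_i),\qquad \Psi_i=\mu_i\gamma(t_i)\psi\{u_i/b(t_i)\},
$$
$$
P_i=I(t_i>t_0)\int_1^\infty\sigma_i\kappa_iI(u_i>z)\,dz,\qquad
O_i=I(t_i>t_0)\,Y_i\int_{z_0}^\infty\kappa_iI(u_i>z)\,dz .
$$
A symbol without its subscript denotes the sum over $i$. To specify $t_0$, choose $c_1\in(0,1]$ such that $\sigma(\theta-1)\kappa(\theta-1)\ge c_1\sigma(\theta)\kappa(\theta)$ for all $\theta$, and set $t_0=\max\{8,2\log(16/c_1)\}$. The constant $z_0\ge t_0$ is chosen below. We write $F_1\preceq F_2$ if $E\sup_{u\in\mathcal V}(F_1-F_2)\le Cd$.

*Part* 1. We show that, for some $c_2>0$,
$$
\Delta+c_2(\Phi+\Psi)+P/2\preceq2O . \tag{A5}
$$
Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-z_0,z_0]$ and to 0 outside $[-z_0-1,z_0+1]$. Decompose $\Delta_i=\epsilon_ik_iH_i(u_i)-D_i+\Delta_i'$, where
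$$
H_i(x)=k_i^{-1}\int_0^x\kappa_i\chi\,dz,\qquad
D_i=\int_0^{u_i}(\sigma_i-\mu_i)\kappa_i\chi\,dz,\qquad
\Delta_i'=\int_0^{u_i}(Y_i-\sigma_i)\kappa_i(1-\chi)\,dz .
$$
By Condition B, the $H_i$ satisfy the assumptions of Lemma A2. The integrand of $D_i$ has the sign of $z$. On $|z|\le1$ its absolute value is at least $c\mu_ik_i|z|$. If $z\ge1$ and $t_i>t_0$, then $\sigma_i(z)\ge2\mu_i$. Hence, for some $c_3>0$ that does not depend on $z_0$,
$$
D_i\ge c_3\Phi_i+\tfrac12I(t_i>t_0)\int_1^\infty\sigma_i\kappa_i\chi\,I(u_i>z)\,dz .
$$

Put $\Gamma_i=|\int_0^{u_i}\kappa_i(1-\chi)\,dz|$ and let $0<c_4\le1$. The quantity $\Delta_i'+c_4Y_i\Gamma_i$ vanishes unless $|u_i|>z_0$, in which case $\psi(u_i)\ge1/2$. It is then at most
$$
\begin{cases}
2e^{-z_0}\mu_ik_i, & u_i<0,\\[2pt]
\kappa(0)e^{t_0-z_0}+c_4\int\kappa, & u_i>0,\ t_i\le t_0,\\[2pt]
2O_i-\int_1^\infty\sigma_i\kappa_i(1-\chi)I(u_i>z)\,dz, & u_i>0,\ t_i>t_0 .
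\end{cases}
$$
Choose $z_0$ large and $c_4$ small, so that the first two bounds are at most $c_3\Phi_i/2$. Lemma A2 now gives
$$
\Delta+c_4\sum_iY_i\Gamma_i+c_3\Phi/4+P/2\preceq2O . \tag{A6}
$$

The function $x\mapsto\int_0^x\kappa(t_i+z)\,dz$ is concave on $[0,\infty)$. Moreover, $b(t_i)\ge1$ and $\kappa_i(z)\ge\kappa(t_i+|z|)$. Therefore
$$
\gamma(t_i)\psi\{u_i/b(t_i)\}\le\min(|u_i|,1)\int_0^{|u_i|}\kappa(t_i+z)\,dz\le Ck_i\psi(u_i)+\Gamma_i .
$$
Applying Lemma A2, first with $H_i=-\psi$ and then with $H_i=\psi$, we obtain
$$
\Psi\preceq2\sum_iY_i\gamma(t_i)\psi\{u_i/b(t_i)\}\preceq C\Phi+2\sum_iY_i\Gamma_i .
$$
Together with (A6), this proves (A5).

*Part* 2. We show that
$$
E\sup_{u\in\mathcal V}\{O-P/8-c_2(\Phi+\Psi)/4\}\le C\{d+sK(n/s)\}. \tag{A7}
$$
We decompose according to the threshold crossed by the fitted linear predictor, following the representation of Schervish (1989). For $\theta\in\mathbb R$, put
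$$
z_i=\theta+t_i,\qquad I_\theta=\{i:t_i>t_0,\ z_i>z_0\},\qquad \rho=\max(-\theta,0),\qquad g_i=t_i-\rho,
$$
and let $\tau=c_1\sigma(\theta)/8$ and $r_i=\log(\tau/\mu_i)$. On $I_\theta$ we have $g_i=\min(t_i,z_i)>t_0$, and the choice of $t_0$ gives
$$
4\le g_i/2\le r_i\le g_i .
$$
With $G_i$ as in Lemma A3, the definition of $c_1$ gives $O-P/8\le\int\kappa(\theta)\sum_{i\in I_\theta}G_i\,d\theta$.

Next put $\omega_i=\Phi_i/\{\kappa(\rho)g_i^2\}+\Psi_i$. Separating negative and positive $\theta$ shows that
$$
\int\frac{\kappa(\theta)I(i\in I_\theta)}{\kappa(\rho)g_i^2}\,d\theta\le\int_{z_0}^\infty z^{-2}dz+\frac1{\kappa(0)}\int_0^\infty\kappa\le C .
$$
Thus, for some $c_5>0$, the left-hand side of (A7) is at most
$$
\int\kappa(\theta)\,E\sup_{u\in\mathcal V}\sum_{i\in I_\theta}(G_i-c_5\omega_i)\,d\theta . \tag{A8}
$$

Fix $\theta$. Indices with $t_i>\log(n/s)$ contribute at most $s$ to the expectation, since $G_i\le Y_i$. The others have $r_i\le\log(n/s)$. Call a set of them a band with base $r\ge4$ if each of its members satisfies $r_i\ge r$ and
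$$
c_5\omega_i\ge e^{-Ar}\mu_i\psi\{u_i\exp(-r_i^{1/2})\}\qquad\text{for all }u_i,
$$
where $A$ is a sufficiently large constant depending only on $q$. By Lemma A3, a band contributes at most $C(s+d/r)$.

Under Condition B, $k_i/\kappa(\rho)\ge e^{-Cg_i}$. Hence $\{i:r\le r_i<2r\}$ is a band, and $C\log\log(n/s)$ bands suffice.

Under Condition C, $k_i/\kappa(\rho)\ge(1+g_i)^{-C}$. Hence $\{i:r\le r_i<e^r\}$ is a band, and $C\log^*(n/s)$ bands suffice.

Under Condition D, the indices with $t_i\le2\rho$ have $r_i\le\rho$. They are covered by $1+\log^*\rho$ bands of the preceding kind. The other indices have $t_i\le4r_i$, so that
$$
b(t_i)\le\exp(r_i^{1/2}),\qquad \gamma(t_i)\ge\exp(-C\log^*r_i).
$$
Among these, the term $\Psi_i$ makes $\{i:r_i\ge r,\ \log^*r_i\le r\}$ a band. Start from the base 4, and let each later base be the tower of exponentials whose height is the integer part of the previous base. Then $C\log^{**}(n/s)$ bands suffice.

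In each family the bases increase at least geometrically, so the terms $d/r$ sum to at most $Cd$. Integration in (A8) proves (A7); under Condition D we also use $\int_0^\infty\kappa(t)\log^*t\,dt<\infty$.

*Part* 3. By (A5) and (A7),
$$
E\sup_{u\in\mathcal V}(\Delta+c_2\Phi/2+P/4)\le C\{d+sK(n/s)\}.
$$
At $\hat\beta$ we have $\Delta\ge-1$. It remains to check that $\{\sigma_i(u_i)-\mu_i\}^2\le C(\Phi_i+P_i)$. If $u_i\le1$ or $t_i\le t_0$, this follows from $|\sigma_i(u_i)-\mu_i|\le C\mu_i\min(|u_i|,1)$ and $\mu_i\le Ck_i$. Otherwise, since $\sigma(1-\sigma)\le C\kappa$,
$$
\sigma_i(u_i)^2=\sigma_i(1)^2+2\int_1^{u_i}\sigma_i^2(1-\sigma_i)\,dz\le C(\Phi_i+P_i).\qquad\square
$$

*Proof of Theorem* 4. Constants in this proof depend only on $c_0$. By (1),
$$
\int_0^L\kappa(-t)\,dt\le2e^LQ(0,1/2)\le Ce^L . \tag{A9}
$$
Hence $g\le C\bar n^{1/4}$ in both cases. Proposition 1 covers bounded $g$, so we may assume that $g$, and therefore $\bar n$, exceeds a large constant.

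In case (a), put $J=1$ and $M_1=1$, and let $N_1$ be the largest power of two not exceeding $\bar n^{1/4}$. In case (b), put $M_j=N_{j-1}^2$. Write $L_j=\log N_j$ and $A=10/c_0$.

*Part* 1: *the design.* Use $\lfloor s/5\rfloor$ equally likely blocks, each involving its own five coordinates, and set all other predictors to zero. The sparsity constraint is then inactive and the criterion separates over blocks. Thus $\hat\beta$ is within 1 of the infimum in every block.

Denote the parameters of one block by $(\xi,\alpha,f)$, where $f$ is a polynomial of degree at most two. A design point is a linear function of these five parameters. Let $\mathcal Z_j=\{1/N_j,2/N_j,\ldots,1\}$, and note that these grids are nested. The points of a block are as follows.

| Point | Linear predictor | Probability within the block |
|---|---|---|
| Test point | $\delta(2\alpha+\xi)$ | $1/4$ |
| Cell $(j,z)$, for $1\le j\le J$ and $z\in\mathcal Z_j$ | $\lambda_j\{\alpha-N_j^2f(z)\}$ | $1/\bar n$ each |
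| Barrier $z\in\mathcal Z_J$ | $-AN_J^2f(z)\log\bar n$ | $1/(4N_J)$ each |
| Anchor | $\xi$ | The remainder |

Here $\delta=c_6(g/\bar n)^{1/2}$, with $c_6$ small. The true parameters are $\xi=1$, $\alpha=-1$ and $f\equiv N_J^{-2}$. Set
$$
\lambda_j=\frac{\log(N_j/M_j-1)}{1+N_j^2/N_J^2}\in[L_j/5,\,L_j],
$$
so that the success probability at level $j$ is $M_j/N_j$. The true linear predictor at the test point is $-\delta$.

*Part* 2: *a favourable event.* The total variation distance between the binomial $(n,\pi)$ and Poisson $(n\pi)$ laws is at most $\pi$ (Barbour & Hall, 1984). Up to an error of $2N_J/n$ in probability, we may therefore treat the numbers of successes and failures in the cells of a block as independent Poisson variables. Call a cell good if it contains one success and no failure. At level $j$ this has probability $M_j/(eN_j)$.

In case (a), with probability at least $e^{-2}$ there is exactly one success in the cells, and its cell $z_1$ is good.

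In case (b), start with $z_0=1$ and seek successively a good cell $z_j$ at level $j$ within $1/(8N_{j-1})$ of $z_{j-1}$. Step $j$ fails with probability at most $\exp\{-N_{j-1}/(8e)\}$. Level $j$ contains more than $2M_j$ successes with probability at most $1/M_j$. These probabilities have a small sum when $N_*$ is large.

In both cases we obtain good cells with $|z_j-z_J|\le1/(4N_j)$ for all $j$. By the inequalities of Chebyshev and Markov, the following statements hold as well, on an event whose overall probability is at least $1/10$:

- Level $j$ contains at most $2N_j$ failures, for every $j$.
- Every barrier is observed at least $\bar n^{3/4}/8$ times. There are at most $\bar n$ barrier observations, and all are failures.
- The anchor and the test point are each observed between $\bar n/8$ and $\bar n$ times, with sample proportions within $C\bar n^{-1/2}$ of their means.

*Part* 3: *comparison of losses.* We work on this event. At the anchor and at the test point, we subtract the minimum possible loss. The contribution of $k$ observations with mean $\bar Y$ and fitted probability $\mu$ is then $kQ(\bar Y,\mu)$. All contributions remain nonnegative.

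Consider the parameter $\beta^\dagger$ given by
$$
\xi=1,\qquad \alpha=A,\qquad f(z)=4A(z-z_J)^2+N_J^{-2}.
$$
Its linear predictor is nonnegative in each selected cell $(j,z_j)$. Every other cell of level $j$ has $|z-z_J|\ge3/(4N_j)$, so its linear predictor lies in $[-N_j^3,-AL_j/5]$. By Condition A, the failures in the cells and at the barriers contribute at most $C$. The anchor and the test point contribute at most $C(1+\bar n\delta^2)$. The successes in the cells contribute at most $CN_J$: this is immediate in case (a), and follows from (6) and (A9) in case (b). The total loss of $\beta^\dagger$ is thus at most $C\bar n^{1/4}$.

A parameter with $\xi<1/2$ loses at least $c\bar n$ at the anchor. A parameter with $f(z)\le0$ for some $z\in\mathcal Z_J$ loses at least $c\bar n^{3/4}$ at that barrier. Hence the estimate has $\hat\xi\ge1/2$ and $\hat f>0$ on every grid.

Suppose that the estimate classifies the test point correctly. Then $\hat\alpha\le-\hat\xi/2\le-1/4$, so every fitted linear predictor at level $j$ is at most $-L_j/20$. By (1), the selected success at level $j$ costs at least $\tfrac12\int_0^{L_j/20}\kappa(-t)\,dt$ more under $\hat\beta$ than under $\beta^\dagger$. These differences sum to at least $cg$.

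The other successes exist only in case (b). By (6), they favour $\hat\beta$ by at most
$$
\sum_{j=1}^J2M_j\int_{L_j/20}^{N_j^3}\kappa(-t)\,dt\le\sum_{j=1}^J\frac2{N_{j-1}}\le1 .
$$
The loss of $\hat\beta$ therefore exceeds that of $\beta^\dagger$ by at least $cg-C-Cc_6^2g$. This is greater than 1 for small $c_6$ and large $g$, contradicting (3).

Each test point is thus misclassified, and observed at least $\bar n/8$ times, with probability at least $1/10$. Summing over blocks gives $\mathcal R\ge c\delta$ and $\mathcal E\ge c\delta^2$. □

*Proof of Theorem* 1. (i) Proposition 1 supplies the term $d/n$, and also covers bounded values of $\log^{**}\bar n$. Put $T=(\log\bar n)/100$ and $G=\int_0^T\kappa(-t)\,dt$. If $G\ge\log^{**}\bar n$, apply Theorem 4(a).

Otherwise let $N_0$ be the least power of two that is at least $\max(N_*,G)$. Given $N=N_{j-1}$, define $n_0=N$ and $n_l=2^{n_{l-1}^4}$ for $l=1,\ldots,N^4$. The intervals
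$$
[(\log n_l)/20,\ n_l^3]\qquad(l=1,\ldots,N^4)
$$
are disjoint. If they all lie in $[0,T]$, the integral of $\kappa(-t)$ over one of them is at most $G/N^4\le N^{-3}$. Take the corresponding $n_l$ as $N_j$, which then satisfies (6). If they do not all lie in $[0,T]$, stop.

For $N_*$ large, $\log^*(n_l^3)\le4N^4$ and $\log^*(4N^4)\le N$. Hence $\log^{**}(n_l^3)\le\log^{**}N+2$. If the construction stops after $J$ successful steps, it follows that
$$
\log^{**}\bar n-1\le\log^{**}T\le\log^{**}N_0+2J+2 .
$$
Since $N_0\le2\max(N_*,\log^{**}\bar n)$, this gives $J\ge(\log^{**}\bar n)/4-C$. Theorem 4(b) completes the proof of (i).

(ii) By (i) and Theorem 3, it suffices to verify Condition D. From (5),
$$
\kappa_\star=\sum_{k\ge0}2^{-k}\kappa^{[k]},\qquad \kappa^{[k]}=(1+a_k^2)^{-1}\prod_{j<k}(1+a_j^2)^{-1/2}.
$$
Each $\kappa^{[k]}$ is even and decreasing on $[0,\infty)$, has integral $\pi$, and has derivative bounded by $k+2$. Also, $\kappa_\star(t)\ge(1+t^2)^{-1}$.

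For $t>0$, put $e_j=ta_j'(t)/a_j(t)$, so that $e_0=1$. With $y=\psi(x)^{1/2}$ and $x>0$, we have $\operatorname{arsinh}x=\operatorname{artanh}y\ge y+y^3/3$. It follows that $e_{j+1}\le e_j\{1-\psi(a_j)/4\}$, and hence
$$
-t\,(\log\kappa^{[k]})'(t)\le2\sum_{j\le k}e_j\psi(a_j)\le8\sum_{j\le k}(e_j-e_{j+1})\le8 .
$$
This proves Condition C.

If $\log^*t\ge j$, the inequality $\operatorname{arsinh}x\ge\log x$ gives $a_k(t)\ge2^{j-k-1}$ for $k<j$. Therefore
$$
\int_t^\infty\kappa_\star\le\sum_{k\ge0}2^{-k}\min\{\pi/2,\,1/a_k(t)\}\le(2j+\pi)2^{-j}.
$$
Summing over $j$ shows that $\int_0^\infty\kappa_\star(t)\log^*t\,dt<\infty$.

Finally, let $t$ be large and write $b=b(t)$. Then $a_2(b)\ge(\log t)/2\ge a_1(t)/3$. Since $\operatorname{arsinh}(x/3)\ge\operatorname{arsinh}x-\log3$, and $\operatorname{arsinh}$ is increasing and 1-Lipschitz,
$$
a_{k+1}(b)\ge a_k(t)-\log3\qquad(k\ge2).
$$
Let $k$ be the last index with $a_k(t)>5$. Then $2\le k\le C\log^*t$, because $\operatorname{arsinh}(\operatorname{arsinh}x)\le\log x$ for $x\ge5$. We have $a_{k+1}(t)\le5$. Moreover $a_{k+1}(b)\ge a_{k+1}(t)+1$, because $x-\operatorname{arsinh}x>1+\log3$ for $x\ge5$. The term of index $k+1$ in (5) now gives
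$$
\gamma(t)\ge2^{-k-1}(\arctan6-\arctan5)\ge\exp(-C\log^*t).\qquad\square
$$

*Proof of Theorem* 2. In all three parts, Proposition 1 supplies the term $d/n$ in the lower bound and covers bounded $n/s$.

(i) By (1), convexity of $Q\{1,\sigma(\theta)\}$ makes $(1-\sigma)\kappa$ nonincreasing. Thus $\kappa(\theta)\ge\kappa(0)/2$ for $\theta\le0$, and Theorem 4(a) applies with $g\ge c\log\bar n$.

For the upper bound, fix the design and let $\Delta(u)$ be the loglikelihood ratio when the true linear predictors are displaced by $u$. Chardon et al. (2026, Lemma 2.2) proved that the logistic likelihood ratio, maximized over a $k$-dimensional subspace of linear predictors, has expectation at most $(en/k)^k$. Each subspace in $\mathcal V$ may be taken to contain the true vector of linear predictors. Summing over the subspaces gives
$$
E\sup_{u\in\mathcal V}\Delta(u)\le d+2s\log\{en/(2s)\}.
$$
Let $\hat u$ correspond to $\hat\beta$, and let $\rho_i$ be the Hellinger affinity between the Bernoulli laws with means $m(X_i)$ and $\hat m(X_i)$. Direct calculation gives
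$$
2\Delta(\hat u/2)-\Delta(\hat u)=-2\sum_i\log\rho_i\ge\sum_i(1-\rho_i^2)\ge\sum_i\{\hat m(X_i)-m(X_i)\}^2 .
$$
Since $\hat u/2\in\mathcal V$ and $\Delta(\hat u)\ge-1$, this bounds $\mathcal E$. Proposition 1 then bounds $\mathcal R$.

(ii) Condition B holds, so Theorem 3 gives the upper bound. The integral in (6) is at most $CN_j^{-a/20}$. We may therefore take $N_j=N_{j-1}^l$, for a large fixed integer $l$ and a large fixed power of two $N_0$. Theorem 4(b) applies with $J\ge c\log\log\bar n-C$.

(iii) Condition C holds, so Theorem 3 gives the upper bound. The integral in (6) is at most $C(\log N_j)^{1-2b}$. Take $N_j=2^{N_{j-1}^l}$, for a fixed integer $l>3/(2b-1)$ and a large fixed power of two $N_0$. Then $\log^*N_j\le\log^*N_{j-1}+2$, and Theorem 4(b) applies with $J\ge(\log^*\bar n)/2-C$. □

## References

Abramovich, F. & Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Trans. Info. Theory* **65**, 3068–79.

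Bao, H. & Takatsu, A. (2025). Proper losses regret at least 1/2-order. *J. Mach. Learn. Res.* **26**. arXiv:2407.10417.

Baraud, Y. & Chen, J. (2024). Robust estimation of a regression function in exponential families. *J. Statist. Plan. Infer.* **233**, 106167.

Barbour, A. D. & Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Camb. Phil. Soc.* **95**, 473–80.

Bartlett, P. L., Jordan, M. I. & McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *J. Am. Statist. Assoc.* **101**, 138–56.

Bianco, A. M. & Yohai, V. J. (1996). Robust estimation in the logistic regression model. In *Robust Statistics, Data Analysis, and Computer Intensive Methods*, Ed. H. Rieder, pp. 17–34. New York: Springer.

Buja, A., Stuetzle, W. & Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Technical report, University of Pennsylvania.

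Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Beachwood, OH: Institute of Mathematical Statistics.

Chardon, H., Lerasle, M. & Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chardon, H., Pathak, R. & Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. & Sidford, A. (2015). Uniform sampling for matrix approximation. In *Proc. 6th Conf. Innov. Theor. Comp. Sci.*, pp. 181–90. New York: ACM Press.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Mult. Anal.* **12**, 72–9.

Foster, D. J. & Krishnamurthy, A. (2021). Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. In *Adv. Neural Info. Proces. Syst.* **34**.

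Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* **17**, 1856–79.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Zhang, C., Jiang, Y. & Chai, Y. (2010). Penalized Bregman divergence for large-dimensional regression and classification. *Biometrika* **97**, 551–66.
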